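# How Small Can the Rank Variance Be? Exact Bounds and Exceptional Effects in Nonparametric Repeated Measures Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based tests and confidence intervals for repeated measures are studentized by a variance that is presupposed to be positive. We ask which values this variance can take when the relative effect $w$ is given. For two measurements on the same subject with continuous marginals, the exact region is determined. Its lower boundary consists of infinitely many explicit arcs and vanishes precisely at $w=\frac12$ and $w=\frac12\pm\frac1{2m}$, $m=1,2,\ldots$. At every other effect, no dependence structure can remove the variance. The degenerate distributions are classified. For tied data the bounds hold after an explicit correction, and the variance can vanish only on a set of rational effects that accumulates only at $\frac12$.

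At the degenerate continuous distributions with $m\ge2$, the wild bootstrap interval has limiting coverage $P(\chi^2_{m-1}\le 4z_{1-\alpha/2}^2)$, which can be arbitrarily small. The critical neighborhood of each such effect has width of order $n^{-2/3}$.

**Keywords:** Birnbaum–Klose Inequality, Degeneracy, Rank Statistics, Split-Plot Designs, Wild Bootstrap

## 1 Introduction

Relative effects allow split-plot experiments to be analyzed without a parametric model. Umlauft et al. (2017) developed multiple contrast tests and simultaneous confidence intervals (CIs) for these effects and calibrated them by a wild bootstrap. Each of their statistics is divided by an estimated standard deviation, so the theory applies when the asymptotic variance is positive.

For two independent samples, this requirement is well understood. With $n$ continuous observations per sample and Mann–Whitney effect $w$, the asymptotic variance of $\sqrt n(\widehat w-w)$ lies between
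$$\tfrac23(2r)^{3/2}-2r^2\quad\text{and}\quad w(1-w),\qquad r=\min(w,1-w),\tag{1.1}$$
see van Dantzig (1951) and Birnbaum & Klose (1957). Thus it vanishes only if the samples are completely separated. Brunner & Konietschke (2024) gave an empirical version of the upper bound that allows ties, and Schüürhuis et al. (2025) built a test on that bound. Phaibulpanich (2026) obtained a sharp comparison with the variance used in sample size planning. All of these results concern independent samples.

In a repeated measures design, two placements of the same subject are subtracted and may cancel. Procedures for this situation (Munzel, 1999; Konietschke & Pauly, 2012; Dobler et al., 2026) exclude degeneracy by assumption. General bounds for U-statistics (Hoeffding, 1948; Nikoo et al., 2026) only confine the variance to $[0,2w(1-w)]$. We know of no earlier positive lower bound in terms of the effect. One might even expect that none exists, since the variance of a paired mean difference can be zero for every value of the effect.

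The aim of this work is to show that ranks behave differently, and to find the exact range of the variance. The upper boundary follows from a theorem of Ahlswede & Katona (1978) on graphs. The lower boundary and the description of its zeros are the main contribution. Boundaries with infinitely many arcs are known for triangle densities (Razborov, 2008) and for pairs of rank correlations (Schreyer et al., 2017; Ansari et al., 2026), but those results are not used here.

Throughout, $F^-$ and $F^+$ are the left- and right-continuous versions of a distribution function, $F=\frac12(F^-+F^+)$ is its normalized version, and $F\{x\}=F^+(x)-F^-(x)$. The counting function $c(u)$ equals $0,\frac12,1$ for $u<0$, $u=0$, $u>0$, respectively. We write $z=z_{1-\alpha/2}$ for the standard normal quantile.

Section 2 fixes the model. The bounds and the degenerate distributions are presented in Section 3, and their consequences for the wild bootstrap in Section 4. Section 5 gives examples and Section 6 a discussion. The extremal distributions and all proofs are collected in the Appendix.

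## 2 Statistical Model and Asymptotics

### 2.1 Split-plot designs

Consider independent vectors $\mathbf X_{ik}=(X_{i1k},\ldots,X_{idk})'$, $i=1,\ldots,a$, $k=1,\ldots,n_i$, identically distributed within groups, with $X_{ijk}\sim F_{ij}$ and $N=\sum_in_i$. The pairwise and the relative treatment effects are
$$w_{rsij}=\int F_{rs}\,dF_{ij},\qquad p_{ij}=\frac1{ad}\sum_{r,s}w_{rsij}.$$
A hat indicates that empirical distribution functions have been inserted. For a contrast $\mathbf c$, put
$$\phi_i(\mathbf x)=\frac1{ad}\sum_{j,r,s}(c_{ij}-c_{rs})F_{rs}(x_j).\tag{2.1}$$
The asymptotic variance of $\sqrt N\,\mathbf c'(\widehat{\mathbf p}-\mathbf p)$ is $\sum_i(N/n_i)\operatorname{Var}\phi_i(\mathbf X_{i1})$.

Let $\widehat r_{ik}$ be $\widehat\phi_i(\mathbf X_{ik})$ minus its group mean. For one contrast, the procedure of Umlauft et al. (2017) uses
$$T=\frac{\sqrt N\,\mathbf c'(\widehat{\mathbf p}-\mathbf p)}{\sqrt{\widehat v}},\qquad \widehat v=\sum_{i,k}\frac{N\,\widehat r_{ik}^{\,2}}{n_i(n_i-1)},\qquad T^\varepsilon=\frac{\sqrt N\sum_{i,k}\varepsilon_{ik}\widehat r_{ik}/n_i}{\sqrt{\widehat v^{\,\varepsilon}}}.$$
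Here the $\varepsilon_{ik}$ are independent Rademacher variables, and $\widehat v^{\,\varepsilon}$ is computed like $\widehat v$ from the groupwise centered $\varepsilon_{ik}\widehat r_{ik}$. We set $T^\varepsilon=0$ if its denominator vanishes. With $c^\varepsilon(\alpha)$ the conditional $(1-\alpha)$-quantile of $|T^\varepsilon|$, the CI is
$$\mathbf c'\widehat{\mathbf p}\pm c^\varepsilon(\alpha)\sqrt{\widehat v/N}.\tag{2.2}$$

### 2.2 Two measurements on the same subject

Fix a group and two time points, and denote the two measurements by $(X,Y)$, with marginals $F_1,F_2$. Define
$$w=\int F_1\,dF_2,\qquad D=F_1(Y)-F_2(X),\qquad \delta=\mathbb ED=2w-1,\qquad v=\operatorname{Var}D.$$
In any split-plot design, $(N/n_i)v$ is the corresponding diagonal entry of the asymptotic covariance matrix of the pairwise effects. In the *paired design* $a=1$, $d=2$, $N=n$, we have $p_{12}-p_{11}=w-\frac12$, and $v$ is the variance of this contrast.

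Ties enter through
$$\tau=\tfrac1{12}\,\mathbb E\big(F_1\{Y\}-F_2\{X\}\big)^2,$$
which is zero whenever the marginals have no common atom.

## 3 Variance Bounds

### 3.1 The exact region

If $\frac1{m+1}\le|\delta|\le\frac1m$ for an integer $m\ge1$, let
$$\Delta=\frac1{m(m+1)},\qquad \eta=\min\Big\{|\delta|-\frac1{m+1},\ \frac1m-|\delta|\Big\},$$
and define
$$\underline v(w)=\frac{\sqrt{8\Delta}}3\,\eta^{3/2}-\eta^2.\tag{3.1}$$
Put $\underline v(\frac12)=0$. Furthermore, let
$$\overline v(w)=4\big(\bar w^{3/2}-\bar w^2\big),\qquad \bar w=\max(w,1-w).$$

**Theorem 3.1.** *Every bivariate distribution satisfies*
$$\underline v(w)\le v+\tau\le\overline v(w).$$
*Conversely, every pair $(w,v)$ with $0\le w\le1$ and $\underline v(w)\le v\le\overline v(w)$ is attained by a distribution with continuous marginals.*

Since $\eta\le\Delta/2$,
$$\tfrac16\sqrt{2\Delta}\;\eta^{3/2}\le\underline v(w)\le\tfrac13\sqrt{8\Delta}\;\eta^{3/2}.\tag{3.2}$$
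Hence $\underline v$ vanishes exactly at $\frac12$ and $\frac12\pm\frac1{2m}$. Between two consecutive zeros, its graph is an affine copy of the entire lower curve in (1.1), with height $\Delta^2/12$. The lower bound is attained by pure shifts $Y=X+\text{const}$, so it cannot be improved by assuming positive dependence or a location model.

Applying the theorem to the empirical distribution gives a statement about data.

**Corollary 3.2.** *In the paired design, every dataset with $n\ge2$ in which no value occurs at both time points satisfies*
$$\underline v(\widehat w)\le\tfrac{n-1}n\,\widehat v\le\overline v(\widehat w).$$

### 3.2 Degenerate distributions

Call $(X,Y)$ a *staircase of order $m$* if there are disjoint intervals, ordered as $I_1<I_2<\cdots<I_{2m}$, such that
$$P(X\in I_{2b-1},\,Y\in I_{2b})=\frac1m,\qquad b=1,\ldots,m.$$
Within these rectangles the distribution is arbitrary. In particular, it may have a Lebesgue density. A staircase has $D=1/m$ almost surely, so that $v=0$ and $w=\frac12+\frac1{2m}$. Complete separation is the case $m=1$.

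**Theorem 3.3.** *Suppose that $v=0$.*

*(a) If $w=\frac12$, then $X=Y$ almost surely.*

*(b) If $w\ne\frac12$ and the marginals have no common atom, then $(X,Y)$ or $(Y,X)$ is a staircase.*

*(c) For arbitrary marginals, $w$ is rational. For each $\epsilon>0$, only finitely many values with $|w-\frac12|\ge\epsilon$ are possible.*

The finite set in (c) does not depend on the number of categories of an ordinal scale.

## 4 The Wild Bootstrap

### 4.1 Confidence intervals

It is well known that bootstrap methods can fail for degenerate V-statistics (Arcones & Giné, 1992), and that uniform validity holds under nondegeneracy conditions (Romano & Shaikh, 2012). The results of Section 3 show which distributions and which effects are concerned. In this subsection the design is the paired one.

**Theorem 4.1.** *Fix a distribution with $0<w<1$ and $P(X\neq Y)>0$ whose marginals have no common atom. The coverage probability of (2.2) tends to $1-\alpha$, unless $(X,Y)$ or $(Y,X)$ is a staircase of some order $m\ge2$. In that case*
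$$|T|\xrightarrow{d}\tfrac12\sqrt{\chi^2_{m-1}},\qquad c^\varepsilon(\alpha)\xrightarrow{p}z,$$
*and the coverage probability tends to $P(\chi^2_{m-1}\le4z^2)$.*

The exponent $3/2$ in (3.1) determines how far the effect must be from an exceptional value for the CI to be valid under every dependence structure.

**Theorem 4.2.** *Let $m\ge2$ and $w_n\to w^*=\frac12+\frac1{2m}$.*

*(a) If $n^{2/3}|w_n-w^*|\to\infty$, the coverage probability tends to $1-\alpha$ along every sequence of distributions with continuous marginals and effects $w_n$.*

*(b) If $n^{2/3}|w_n-w^*|\to0$, there is such a sequence along which it tends to $P(\chi^2_{m-1}\le4z^2)$.*

The proof shows that the conclusion of (a) holds for any sequence of effects with $n\,\underline v(w_n)\to\infty$.

### 4.2 Testing for interaction

By Theorem 3.3(a), the null hypothesis $w=\frac12$ of the paired design contains only trivial degenerate distributions. With two groups, an exceptional time effect can lie inside a null hypothesis.

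**Corollary 4.3.** *Let $a=d=2$, $N/n_i\to\kappa_i\in(0,\infty)$ and*
$$X_{ijk}=j/2+B_{ik}+E_{ik},$$
*where all $B_{ik},E_{ik}$ are independent, $B_{ik}$ is uniform on $\{1,\ldots,m\}$, $m\ge2$, and $E_{ik}$ is uniform on $(0,\frac12)$. The rejection probability of the wild bootstrap test for the interaction contrast $\mathbf c=(-1,1,1,-1)'$ tends to*
$$P\left(\frac{|\kappa_1Q_1-\kappa_2Q_2|}{2\sqrt{\kappa_1^2Q_1+\kappa_2^2Q_2}}\ge z\right),$$
*with independent $Q_1,Q_2\sim\chi^2_{m-1}$. If $\kappa_1\ne\kappa_2$, this limit tends to one as $m\to\infty$, although the two groups are identically distributed.*

## 5 Examples

### 5.1 Continuous data

Table 1 compares the bounds with the upper bound for independent samples. The largest value of $\underline v$ is $1/48$. It is attained by $Y=X+\frac12$ with $X$ uniform on $(0,1)$.

*Table 1: Exact range of $v$ for continuous marginals.*

| $w$ | $1/2$ | $2/3$ | $17/24$ | $3/4$ | $7/8$ | $0.95$ |
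|---|---|---|---|---|---|---|
| $\underline v(w)$ | 0 | 0 | 0.0023 | 0 | 0.0208 | 0.0111 |
| $\overline v(w)$ | 0.414 | 0.400 | 0.378 | 0.348 | 0.211 | 0.094 |
| $w(1-w)$ | 0.250 | 0.222 | 0.207 | 0.188 | 0.109 | 0.048 |

Staircases occur in linear mixed models. Take $X=B+E_1$ and $Y=\frac12+B+E_2$, with a subject effect $B$ uniform on $\{1,\ldots,m\}$ and independent errors uniform on $(0,\frac12)$. By Theorem 4.1, the nominal 95% CI has limiting coverage 0.9999, 0.948, 0.502 and 0.012 for $m=2,9,17$ and $31$.

### 5.2 Ordinal data

On a five-point scale, let $X=1,2,3,4$ with probabilities $\frac13,\frac16,\frac16,\frac13$, and let $Y=X+1$. Then $D\equiv\frac5{12}$, so $v=0$ at $w=\frac{17}{24}$. Here $\tau=\frac1{432}=\underline v(w)$. Thus ties create further exceptional effects, and the factor $\frac1{12}$ in $\tau$ cannot be lowered.

### 5.3 Three time points

Contrasts of more than two measurements can degenerate on a whole interval of effects. Let $a=1$, $d=3$, $s\in(0,1)$, and let $X_1$ be uniform on $(0,1)$. Put
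$$(X_2,X_3)=\begin{cases}(X_1+1,\;X_1+s),&X_1\le1-s,\\(X_1-1,\;X_1+s-1),&X_1>1-s.\end{cases}$$
For $\mathbf c=(-\frac12,-\frac12,1)'$, formula (2.1) gives
$$2\phi=[F_1(X_3)-F_3(X_1)]+[F_2(X_3)-F_3(X_2)]=2s-1.$$
The variance is therefore zero, while $\mathbf c'\mathbf p=\frac s2-\frac14$ runs through $(-\frac14,\frac14)$.

## 6 Discussion and Conclusion

For two repeated measures without ties, the relative effect alone gives a sharp lower bound for the rank variance, and this bound is positive outside an explicit sequence of effects. Away from that sequence, the nondegeneracy assumption of the wild bootstrap is automatically satisfied. On it, the assumption can fail even for distributions with a density.

The examples with severe undercoverage have subject effects that are very large compared with the errors. They mark the limits of the distribution-free guarantee and do not contradict the results of Umlauft et al. (2017) for positive variances. Inference for U-statistics that is designed for possible degeneracy is studied by LeMinh (2026).

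Two questions are not settled here: the exact lower boundary of $v$ itself, rather than $v+\tau$, for tied data, and the exact regions for contrasts involving more than two cells.

## References

Ahlswede, R. & Katona, G. O. H. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32, 97–120.

Ansari, J., Rockel, M. & Steinmaßl, S. (2026). The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.

Arcones, M. A. & Giné, E. (1992). On the bootstrap of U and V statistics. *Ann. Statist.* 20, 655–674.

Birnbaum, Z. W. & Klose, O. M. (1957). Bounds for the variance of the Mann–Whitney statistic. *Ann. Math. Statist.* 28, 933–945.

Brunner, E. & Konietschke, F. (2024). An unbiased rank-based estimator of the Mann–Whitney variance including the case of ties. arXiv:2409.05038.

Dobler, D., Kuhn, J.-T., Amro, L. & Sattler, P. (2026). Quasi-randomization inference for multivariate Mann–Whitney effects: potential finite-sample validity and random missingness. arXiv:2609.07435.

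Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Konietschke, F. & Pauly, M. (2012). A studentized permutation test for the nonparametric Behrens–Fisher problem in paired data. *Electron. J. Stat.* 6, 1358–1372.

LeMinh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Munzel, U. (1999). Nonparametric methods for paired samples. *Stat. Neerl.* 53, 277–286.

Nikoo, K., Zhang, L. & Leung, D. (2026). Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.

Phaibulpanich, A. (2026). How wrong can a rank-based sample-size calculation be? A sharp bound of 16/9 for ordinal outcomes. arXiv:2609.06575.

Razborov, A. A. (2008). On the minimal density of triangles in graphs. *Combin. Probab. Comput.* 17, 603–618.

Reiher, C. & Wagner, S. (2017). Maximum star densities. arXiv:1708.01822.

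Romano, J. P. & Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* 40, 2798–2822.

Schreyer, M., Paulin, R. & Trutschnig, W. (2017). On the exact region determined by Kendall's τ and Spearman's ρ. *J. R. Stat. Soc. B* 79, 613–633.

Schüürhuis, S., Konietschke, F. & Brunner, E. (2025). A new approach to the nonparametric Behrens–Fisher problem with compatible confidence intervals. arXiv:2504.01796.

Umlauft, M., Placzek, M., Konietschke, F. & Pauly, M. (2017). Wild bootstrapping rank-based procedures: multiple testing in nonparametric split-plot designs. arXiv:1710.04532.

van Dantzig, D. (1951). On the consistency and the power of Wilcoxon's two sample test. *Indag. Math.* 13, 1–8.

## Appendix A: Technical Details

In the Appendix, $Z=(X,Y)$, and primes on random variables denote an independent copy. We use the symmetric kernel
$$J(Z,Z')=c(Y-X')+c(Y'-X)-1,\qquad \mathbb E[J(Z,Z')\mid Z]=D.\tag{A.1}$$
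Interchanging $X$ and $Y$ changes the sign of $\delta$ and preserves $v$ and $\tau$. We may therefore assume $\delta\ge0$.

### A.1 The extremal distributions

Fix $m\ge1$, $\Delta=1/(m(m+1))$ and $h\in[0,1]$. Let $(\zeta_1(s),\zeta_2(s))$, $0\le s\le1$, traverse one of the polygons
$$(-):\ (0,1)\to(0,h)\to(h,0)\to(1,0),\qquad (+):\ (0,1)\to(1-h,1)\to(1,1-h)\to(1,0),$$
linearly on each third of $[0,1]$. Put $\lambda=\frac1{m+1}+\Delta\zeta_1$ and $\mu=\frac1{m+1}+\Delta\zeta_2$. For $j=1,\ldots,m$ define
$$F(2j-2+s)=1-(m+1-j)\mu(s),\qquad F(2j-1+s)=j\lambda(s).$$
The pieces are nondecreasing and fit together, with $F(2j-1)=\frac j{m+1}$ and $F(2j)=\frac jm$. Hence $F$ is a continuous distribution function on $[0,2m]$. The first formula remains true for $j=m+1$ and the second for $j=0$.

Let $P^\pm_{m,h}$ be the law of $(X,X+1)$ with $X\sim F$. Then $D=F(X+1)-F(X-1)$ equals $\lambda(s)$ at $X=2j-2+s$, and $\mu(s)$ at $X=2j-1+s$. Summing over $j$, the variable $D^*=(D-\frac1{m+1})/\Delta$ satisfies, for bounded measurable $\psi$,
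$$\mathbb E\psi(D^*)=\frac12\int\psi(\zeta_1)\,|d\zeta_2|+\frac12\int\psi(\zeta_2)\,d\zeta_1.$$
Under $P^-_{m,h}$, therefore, $D^*$ is $0$ with probability $1-h$ and otherwise uniform on $(0,h)$. Under $P^+_{m,h}$ the same holds for $1-D^*$. In both cases
$$\eta=\frac{\Delta h^2}2,\qquad v=\Delta^2\Big(\frac{h^3}3-\frac{h^4}4\Big)=\underline v(w).$$
The two families cover the lower and the upper half of $\frac1{m+1}\le\delta\le\frac1m$.

### A.2 Breaking ties

**Lemma A.1.** *For every distribution there is one with continuous marginals, the same effect, and variance $v+\tau$.*

*Proof.* Let $H=\frac12(F_1+F_2)$, let $\xi$ be uniform on $(0,1)$ and independent of $Z$, and apply the usual distributional transform:
$$\widetilde X=H^-(X)+\xi H\{X\},\qquad \widetilde Y=H^-(Y)+\xi H\{Y\}.$$
The equal mixture of the two new marginals is uniform, so both are continuous. The transform is nondecreasing in the lexicographic order, and $\widetilde X'\ne\widetilde Y$ almost surely. Thus, almost surely, $\widetilde X'<\widetilde Y$ exactly when $(X',\xi')$ precedes $(Y,\xi)$. It follows that
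$$\widetilde D=D+(\xi-\tfrac12)\big(F_1\{Y\}-F_2\{X\}\big),$$
which has mean $\delta$ and variance $v+\tau$. $\square$

### A.3 A projection estimate

The following is a standard consequence of Hoeffding's decomposition.

**Lemma A.2.** *Let $Z_1,\ldots,Z_n$ be i.i.d. and $J_{kl}=J(Z_k,Z_l)$ for any bounded symmetric kernel $J$. Put*
$$D_k=\mathbb E[J(Z_k,Z')\mid Z_k],\quad \delta=\mathbb ED_k,\quad \widehat D_k=\frac1n\sum_lJ_{kl},\quad \widehat\delta=\frac1n\sum_k\widehat D_k,$$
*as well as $r_k=D_k-\delta$ and $\widehat r_k=\widehat D_k-\widehat\delta$. With an absolute constant $C$,*
$$\mathbb E\Big(n(\widehat\delta-\delta)-2\sum_kr_k\Big)^2+\mathbb E\sum_k(\widehat r_k-r_k)^2\le C\,\big(\mathbb EJ_{12}^2+\mathbb EJ_{11}^2\big).$$

*Proof.* The first bracket equals $n^{-1}\sum_{k,l}(J_{kl}-D_k-D_l+\delta)$. The off-diagonal summands are centered, uncorrelated for different unordered pairs, and have second moments at most $\mathbb EJ_{12}^2$. Each diagonal summand has $L^2$-norm at most $\|J_{11}\|_2+3\|J_{12}\|_2$. This bounds the first term.

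Next, $\widehat r_k-r_k=(\widehat D_k-D_k)-(\widehat\delta-\delta)$. Both differences have second moments at most a constant times $(\mathbb EJ_{12}^2+\mathbb EJ_{11}^2)/n$. For the first this follows by conditioning on $Z_k$, and for the second from the bound just proved. $\square$

For the kernel (A.1), $\widehat\delta=2\widehat w-1$, and the $\widehat r_k$ are the residuals of the paired design.

## Appendix B: The Proofs

### Proof of Theorem 3.1

The lower bound rests on a combinatorial lemma. Consider words with $n$ letters $\mathsf X$ and $n$ letters $\mathsf Y$, and let $\mathsf X_k,\mathsf Y_k$ be the $k$th occurrences. Let $f(k)$ be the number of letters $\mathsf X$ before $\mathsf Y_k$, and $g(k)$ the number of letters $\mathsf Y$ before $\mathsf X_k$.

**Lemma B.1.** *Let $\frac1{m+1}<\gamma<\frac1m$, let $\rho$ be the distance from $\gamma$ to the nearer endpoint, and let $\Delta=1/(m(m+1))$. With $e(k)=f(k)-g(k)-\gamma n$,*
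$$\liminf_{n\to\infty}\ \min_{\text{words}}\ \frac1{n^3}\sum_{k=1}^ne(k)^2\ \ge\ \rho^2-\frac{4\rho^3}{3\Delta}.$$

*Proof.* For each $n$ take a minimizing word. We show that $|e(k)|$ can be small only if $k/n$ lies in one of $2m$ short intervals.

*Step 1: No prefix contains more letters $\mathsf Y$ than $\mathsf X$.* Cut the word wherever the two counts agree. In a piece starting with $\mathsf Y$, each $\mathsf Y_k$ precedes $\mathsf X_k$, so $f(k)<g(k)$. Exchanging the two letters throughout this piece interchanges $f(k)$ and $g(k)$ for its indices and changes nothing else. Since $\gamma>0$, this strictly decreases the sum, so no such piece exists.

*Step 2: Local optimality.* Suppose that $\mathsf X_i$ is immediately followed by $\mathsf Y_j$. Transposing them lowers $e(i)$ and $e(j)$ by one each, or $e(i)$ by two if $i=j$. The sum of squares changes by at most $-2(e(i)+e(j))+4$. By minimality, and by the same argument for the opposite transposition,
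$$e(i)+e(j)\le2\ \text{ for adjacent }\mathsf X_i\mathsf Y_j,\qquad e(i)+e(j)\ge-2\ \text{ for adjacent }\mathsf Y_j\mathsf X_i.$$

In a run $\mathsf Y_j\mathsf X_p\cdots\mathsf X_q\mathsf Y_{j+1}$, the function $g$ is constant on $[p,q]$, so $e$ is nondecreasing there. For $p\le k\le q$ this gives
$$-2-e(j)\le e(k)\le2-e(j+1).\tag{B.1}$$
In particular, $e(j+1)-e(j)\le4$. This also holds if $\mathsf Y_j$ and $\mathsf Y_{j+1}$ are adjacent, because then $f(j+1)=f(j)$.

In a run $\mathsf X_i\mathsf Y_p\cdots\mathsf Y_q\mathsf X_{i+1}$, the function $e$ is nonincreasing on $[p,q]$, and
$$-2-e(i+1)\le e(k)\le2-e(i).\tag{B.2}$$
Thus $e(i)-e(i+1)\le4$, which again also holds for adjacent $\mathsf X_i\mathsf X_{i+1}$. Altogether,
$$|e(k+1)-e(k)|\le4,\qquad 1\le k<n.\tag{B.3}$$

*Step 3: Chains.* Write $s\to t$ if some prefix has exactly $s$ letters $\mathsf Y$ and $t$ letters $\mathsf X$. By Step 1, this implies $s\le t$. If $0<s,t<n$, the prefix ends either with $\mathsf X_t$ in a run between $\mathsf Y_s$ and $\mathsf Y_{s+1}$, or with $\mathsf Y_s$ in a run between $\mathsf X_t$ and $\mathsf X_{t+1}$. So (B.1)–(B.3) give
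$$|e(s)+e(t)|\le6.\tag{B.4}$$

For $0<t<n$, the predecessors of $t$ are the integers in $[g(t),g(t+1)]$, and its successors are those in $[f(t),f(t+1)]$. The left endpoints differ by $\gamma n+e(t)$. By (B.3), the lengths differ by at most 4. Hence for each predecessor $s$ there is a successor $u$, and for each successor $u$ a predecessor $s$, such that
$$|u-s-\gamma n-e(t)|\le4.\tag{B.5}$$

Given $0<k<n$, start with $g(k)\to k\to f(k)$. Extend this chain according to (B.5), to the left until it reaches $0$ and to the right until it reaches $n$. By (B.4) and (B.5), any four consecutive members satisfy
$$(t_{i+2}+t_{i+1})-(t_i+t_{i-1})\ge2\gamma n-14.$$
For $n\ge14/\gamma$ the construction therefore ends with a chain
$$0=t_0<t_1\le\cdots\le t_{L-1}<t_L=n$$
that contains $k$, where $L$ is bounded in terms of $\gamma$. All $O(1)$ terms below are bounded in terms of $\gamma$ alone.

*Step 4: Counting.* Fix $0<r<\rho$ and suppose $|e(k)|\le rn$. By (B.4), the values $e(t_i)$, $0<i<L$, alternate between $e(k)$ and $-e(k)$ up to $O(1)$. Let $\lambda,\mu\in[\gamma-r,\gamma+r]$ be the two numbers $\gamma\pm e(k)/n$, in the appropriate order. Then (B.5) yields
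$$t_{i+1}-t_{i-1}=\begin{cases}\lambda n+O(1),&i\text{ odd},\\ \mu n+O(1),&i\text{ even}.\end{cases}$$

If $L=2M$, then $M\lambda=1+O(1/n)$. This is impossible for large $n$, because $\lambda$ has distance at least $\rho-r$ from every reciprocal of an integer. Hence $L=2M+1$. From $t_{2M}<n$ we get $M\lambda\le1+O(1/n)$, and so $M\le m$ for large $n$.

Every interior member of the chain, and in particular $k$, is now of the form
$$t_{2j}=j\lambda n+O(1)\qquad\text{or}\qquad t_{L-2j}=n-j\mu n+O(1),\qquad 1\le j\le m.$$
Thus $k$ lies within $jrn+O(1)$ of $j\gamma n$ or of $n-j\gamma n$ for some $j\le m$. Consequently,
$$\#\{k:|e(k)|\le rn\}\le\sum_{j=1}^m4jrn+O(1)=\frac{2rn}\Delta+O(1).$$
Finally, Fatou's lemma gives
$$\liminf_n\frac1{n^3}\sum_ke(k)^2\ge\liminf_n\int_0^\rho2r\,\frac{\#\{k:|e(k)|>rn\}}n\,dr\ge\int_0^\rho2r\Big(1-\frac{2r}\Delta\Big)dr,$$
which is the asserted bound. $\square$

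**The lower bound.** By Lemma A.1 we may assume continuous marginals. There is nothing to prove unless $\frac1{m+1}<\delta<\frac1m$ for some $m$.

Draw $n$ independent pairs and order the $2n$ observations to obtain a word. The numbers $n\widehat F_1(Y_k)$ are a permutation of the $f(k)$, and the numbers $n\widehat F_2(X_k)$ are a permutation of the $g(k)$. Both $f$ and $g$ are nondecreasing, so the rearrangement inequality gives
$$\frac1n\sum_k\big(\widehat F_1(Y_k)-\widehat F_2(X_k)-\gamma\big)^2\ge\frac1{n^3}\sum_ke(k)^2.$$
By the Glivenko–Cantelli theorem and the law of large numbers, the left side converges almost surely to $v+(\delta-\gamma)^2$.

Choose $\gamma$ in $(\frac1{m+1},\frac1m)$ at distance $\rho=\sqrt{\eta\Delta/2}\le\Delta/2$ from the endpoint nearest to $\delta$. Lemma B.1 yields
$$v\ge\rho^2-\frac{4\rho^3}{3\Delta}-(\rho-\eta)^2=\frac43\rho\eta-\eta^2=\underline v(w).$$

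**The upper bound.** We use the theorem of Ahlswede & Katona (1978) in its asymptotic form, see also Reiher & Wagner (2017). If graphs on $n$ vertices have degrees $d_k$ with $n^{-2}\sum_kd_k\to w$, then
$$\limsup_n n^{-3}\sum_kd_k^2\le\max\{w^{3/2},\ (1-w)^{3/2}+2w-1\}.$$
Given an i.i.d. sample, join $k$ and $l$ independently with probability $(1+J(Z_k,Z_l))/2$. By (A.1), the two normalized sums converge in probability to $w$ and to $\mathbb E(1+D)^2/4=w^2+v/4$. Hence
$$v\le4\max\{w^{3/2}-w^2,\ (1-w)^{3/2}-(1-w)^2\}.$$
With $x=\sqrt w$ and $y=\sqrt{1-w}$, the first entry minus the second is $(x-y)(1-x)(1-y)$. So $v\le\overline v(w)$, and Lemma A.1 extends this to $v+\tau$.

**Attainment.** The lower boundary is attained by the laws in Section A.1, and by $Y=X$ if $w=\frac12$. For the upper boundary, let $(X,Y)=(2,3)$ with probability $\sqrt w$ and $(4,1)$ otherwise. This law has effect $w$, and $D$ takes the values $2\sqrt w-1$ and $-1$. Thus $v=\overline v(w)$ for $w\ge\frac12$, and Lemma A.1 makes the marginals continuous.

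For the intermediate values, take the two extremal laws with effect $w$ and replace $(X,Y)$ in each by $(F_1(X),F_1(Y))$. This preserves the order of $X'$ and $Y$ almost surely, and hence preserves $D$. Both laws now have a uniform first marginal. All their mixtures therefore have $\tau=0$ and effect $\mathbb EY=w$, and $v$ is a polynomial in the mixing weight. The intermediate value theorem and Lemma A.1 complete the proof. $\square$

### Proof of Corollary 3.2

The empirical distribution has effect $\widehat w$, variance $\frac{n-1}n\widehat v$ and $\tau=0$. Apply Theorem 3.1. $\square$

### Proof of Theorem 3.3

Put $U=F_2(X)$ and $V=F_1(Y)$, so that $V=U+\delta$ almost surely. Let $x(t),y(t)$ be the quantile functions of $X$ and $Y$, and now set $f(t)=F_1(y(t))$ and $g(t)=F_2(x(t))$. These nondecreasing functions on $(0,1)$ have the laws of $V$ and $U$. Hence $f=g+\delta$ almost everywhere. Moreover,
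$$x(t)<y(t)\quad\Longrightarrow\quad f(t)\ge F_1^+(x(t))\ge t\ge F_2^-(y(t))\ge g(t),\tag{B.6}$$
and symmetrically, $x(t)>y(t)$ implies $f(t)\le g(t)$.

**Part (a).** If $x(t)<y(t)$ and $f(t)=g(t)$, then (B.6) shows that $F_1\equiv t$ on $(x(t),y(t))$. This happens for at most countably many $t$. By symmetry $x=y$ almost everywhere, that is, $F_1=F_2$. Therefore $X=x(F_1(X))=x(F_1(Y))=Y$ almost surely.

**Part (c).** Let $\delta>0$.

*Step 1: The atoms of $F_1$ have mass at most $\delta$.* Suppose that $f(t)-g(t)=\delta$ and $x(t)=y(t)=u$. Then $F_1(u)>F_2(u)$, so at least one of the intervals
$$\big(F_2^-(u),F_1^-(u)\big),\qquad \big(F_2^+(u),F_1^+(u)\big)$$
is nonempty. For $s$ in the first, $x(s)<u=y(s)$ and $u$ is an atom of $F_2$, so $f(s)=f(t)$ and $g(s)<g(t)$. For $s$ in the second, $x(s)=u<y(s)$ and $u$ is an atom of $F_1$, so $g(s)=g(t)$ and $f(s)>f(t)$. Both cases contradict $f=g+\delta$ almost everywhere.

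Thus $x(t)<y(t)$ almost everywhere. For an atom $u$ of $F_1$, (B.6) now gives $\delta\ge F_1^+(u)-t$ for almost all $t\in(F_1^-(u),F_1^+(u))$. This proves the claim. In particular $F_1(x(t))\le t+\delta/2$, and so
$$P\big(F_1(X)\le s+\delta\big)\ge\min(s+\delta/2,\,1),\qquad s\ge0.\tag{B.7}$$

*Step 2: $U$ takes boundedly many values.* For fixed $y$, the event $\{X\ne y,\ F_1(X)=F_1(y)\}$ has probability zero. The analogous statement holds for $Y$ and $F_2$. Hence, almost surely,
$$c(Y-X')=c\big(V-F_1(X')\big)=c\big(F_2(Y)-U'\big).\tag{B.8}$$
Taking conditional expectations given $X'$ in the first identity shows that $U=\Psi(F_1(X))$ almost surely, where $\Psi$ is the normalized distribution function of $V$.

Define $t_0=0$ and $t_{k+1}=P(U\le t_k)=P(V\le t_k+\delta)$. Suppose that the law of $U$ restricted to $[0,t_k]$ consists of $M_k<\infty$ atoms. This is true for $k=0$, with $M_0\le1$. Then the law of $V$ restricted to $(-\infty,t_k+\delta]$ consists of $M_k$ atoms of total mass $t_{k+1}$. The only possible values of $\Psi$ in $[0,t_{k+1}]$ are the $M_k+1$ partial sums of these masses and the $M_k$ midpoints between them. Therefore $M_{k+1}\le2M_k+1$.

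Furthermore, $F_1(X)\le t_k+\delta$ implies $U\le t_{k+1}$. By (B.7),
$$t_{k+2}\ge\min(t_k+\delta/2,\,1).$$
So $t_k=1$ for $k=2\lceil2/\delta\rceil$. Hence $U$ takes values $u_1<\cdots<u_M$ with probabilities $\pi_1,\ldots,\pi_M>0$, where $M\le2^{2\lceil2/\delta\rceil+1}$.

*Step 3: A linear system.* Define $B$ by $U=u_B$. By (B.8), $c(Y-X')$ is almost surely a function of $(B,Z')$ and also a function of $(Z,B')$. Conditioning on $(Z,B')$ and using independence shows that it is a function of $(B,B')$. Thus
$$c(Y-X')=K_{BB'}$$
for an $M\times M$ matrix $\mathbf K$ with entries in $\{0,\frac12,1\}$. Since $V=(\mathbf K\boldsymbol\pi)_B$ and $1-U=(\mathbf K^\top\boldsymbol\pi)_B$,
$$(\mathbf K+\mathbf K^\top)\boldsymbol\pi=2w\,\mathbf 1,\qquad \mathbf 1^\top\boldsymbol\pi=1.$$
Any other real solution $(\widetilde{\boldsymbol\pi},\widetilde w)$ satisfies $2w=\widetilde{\boldsymbol\pi}^\top(\mathbf K+\mathbf K^\top)\boldsymbol\pi=2\widetilde w$. So $\mathbf K$ determines $w$. A solvable linear system with rational coefficients has a rational solution, and hence $w$ is rational. For $\delta\ge2\epsilon$, Step 2 leaves only finitely many matrices.

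**Part (b).** Without common atoms, $\mathbf K$ has entries in $\{0,1\}$. By (B.8) its rows are nonincreasing, so row $b$ consists of $\ell_b$ ones followed by zeros. The numbers $(\mathbf K\boldsymbol\pi)_b=u_b+\delta$ are positive and strictly increasing. Hence $1\le\ell_1<\cdots<\ell_M\le M$, which forces $\ell_b=b$.

It follows that $D=\pi_B$, so all $\pi_b$ equal $1/M$. Moreover, independent draws from the conditional laws of
$$X\mid B=1,\quad Y\mid B=1,\quad X\mid B=2,\quad\ldots,\quad Y\mid B=M$$
are almost surely strictly increasing. The smallest intervals carrying these laws are therefore disjoint and ordered, and $(X,Y)$ is a staircase. $\square$

### Proof of Theorems 4.1 and 4.2

The distribution may depend on $n$. Put $S=\sum_k\widehat r_k^{\,2}=(n-1)\widehat v$. First note that
$$P(S>0)\to1\ \text{ and }\ \max_k\widehat r_k^{\,2}/S\xrightarrow{p}0\quad\Longrightarrow\quad c^\varepsilon(\alpha)\xrightarrow{p}z.\tag{B.9}$$
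Indeed, Lindeberg's theorem applies conditionally to $\sum_k\varepsilon_k\widehat r_k/\sqrt S$, and
$$(n-1)\widehat v^{\,\varepsilon}=S-\frac1n\Big(\sum_k\varepsilon_k\widehat r_k\Big)^2=S\,(1+O_p(1/n)).$$

**The regular case.** Suppose $nv\to\infty$. Since $|r_k|\le2$, Lindeberg's theorem and Chebyshev's inequality give
$$\sum_kr_k\big/\sqrt{nv}\xrightarrow{d}N(0,1),\qquad \sum_kr_k^2\big/(nv)\xrightarrow{p}1.$$
By Lemma A.2, $n(\widehat w-w)=\sum_kr_k+O_p(1)$ and $\sqrt S=(\sum_kr_k^2)^{1/2}+O_p(1)$. Thus $T\xrightarrow{d}N(0,1)$. As $|\widehat r_k|\le2$, (B.9) applies, and the coverage tends to $1-\alpha$.

Together with Theorem 3.3, this proves the first assertion of Theorem 4.1. Together with Theorem 3.1 and (3.2), it proves Theorem 4.2(a).

**Staircases.** Let $B_k$ be the step containing subject $k$, and let $\widehat\pi_b$ be the relative frequency of step $b$. The kernel (A.1) equals $J^0_{kl}=\mathbb 1\{B_k=B_l\}$. Pearson's statistic $Q_n=nm\sum_b(\widehat\pi_b-\frac1m)^2$ converges in distribution to $\chi^2_{m-1}$. We have $\widehat D_k=\widehat\pi_{B_k}$ and $\widehat\delta=\sum_b\widehat\pi_b^2$, so
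$$n(\widehat w-w)=\frac{Q_n}{2m},\qquad S=n\sum_b\widehat\pi_b(\widehat\pi_b-\widehat\delta)^2=\frac{Q_n}{m^2}+o_p(1),\qquad \max_k|\widehat r_k|=o_p(1).\tag{B.10}$$
Hence $T=\frac12\sqrt{Q_n}+o_p(1)$, and (B.9) applies. This completes the proof of Theorem 4.1.

**Sequences approaching a staircase.** For Theorem 4.2(b), take the extremal law with effect $w_n$. This is $P^+_{m,h}$ if $w_n\le w^*$ and $P^-_{m-1,h}$ otherwise. Then $h\to0$, and $nv\to0$ by (3.2).

For $h=0$, either family puts $X$-mass $1/m$ on each of $m$ intervals of length $\frac23$ whose consecutive centers are 2 apart. For $h>0$, the mass outside these intervals is $h$, and the distribution function $F$ converges uniformly as $h\to0$. The label $B=\lceil mF(X)\rceil$ is exactly uniform on $\{1,\ldots,m\}$. With probability tending to one, it is the index of the interval containing $X$.

Since $Y=X+1$, we have $J_{kl}=\mathbb 1\{|X_k-X_l|<1\}$ almost surely. With $J^0$ defined from these labels,
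$$\mathbb E(J_{12}-J^0_{12})^2\to0,\qquad J_{11}=J^0_{11}.$$
Apply Lemma A.2 to $J-J^0$. Its centered projections are the $r_k$ of $J$, because those of $J^0$ vanish, and they satisfy $\mathbb E(\sum_kr_k)^2=\mathbb E\sum_kr_k^2=nv\to0$. Marking the quantities for $J^0$ by a superscript, we obtain
$$n(\widehat\delta-\delta)=n\big(\widehat\delta^{\,0}-\tfrac1m\big)+o_p(1),\qquad \sum_k(\widehat r_k-\widehat r_k^{\,0})^2=o_p(1).$$
Thus (B.10) holds up to $o_p(1)$, and the limiting coverage is that of the staircase. $\square$

### Proof of Corollary 4.3

Since $\widehat w_{rsij}+\widehat w_{ijrs}=1$,
$$2\,\mathbf c'\widehat{\mathbf p}=\widehat w_{1112}-\widehat w_{2122}+\widehat w_{1121}-\widehat w_{1222}.$$
The last two terms cancel, because $X_{i2k}=X_{i1k}+\frac12$. For the same reason, the between-group terms in the empirical version of (2.1) cancel. The residuals in group $i$ are therefore $\pm\frac12$ times those of the paired design in that group. Also, $\mathbf c'\mathbf p=0$.

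With $\widehat w_i$ and $S_i$ denoting the paired quantities of group $i$,
$$T=\frac{\widehat w_1-\widehat w_2}{\sqrt{\sum_iS_i/(n_i(n_i-1))}}.$$
Both groups are staircases of order $m$. Applying (B.10) to each gives
$$T\xrightarrow{d}\frac{\kappa_1Q_1-\kappa_2Q_2}{2\sqrt{\kappa_1^2Q_1+\kappa_2^2Q_2}}.$$
The argument for (B.9), with weights $\widehat r_{ik}/n_i$, shows that $c^\varepsilon(\alpha)\xrightarrow{p}z$. The limit law of $T$ is continuous, so the rejection probability converges as stated. Finally, $Q_i/m\xrightarrow{p}1$ as $m\to\infty$. For $\kappa_1\ne\kappa_2$, the absolute value of the limit therefore tends to infinity in probability. $\square$
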